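# Low-Dimensional Calibrated Surrogates: The Price of Smoothness, Strict Convexity and Analyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated convex surrogate reduces a discrete prediction problem with $n$ labels to the estimation of $d$ real scores. The quadratic loss always works with $d=n-1$, while hinge-type losses sometimes need far fewer scores. We study which regularity properties are compatible with this saving. Smoothness is compatible with it: every calibrated polyhedral surrogate yields a convex $C^\infty$ surrogate of the same dimension, with a Lipschitz gradient and a linear regret bound. Strict convexity and analyticity can each destroy the saving completely. A surrogate with unique risk minimizers has dimension at least the length of the longest chain of Bayes-optimal sets. For ordinal regression with the absolute loss, the optimal dimension therefore jumps from $1$ to exactly $n-1$. An analytic surrogate with attained minimizers has dimension at least the rank, at any interior distribution, of the hyperplanes that extend the decision boundaries. For classification with a reject option of fixed cost above $1/2$, it needs exactly $n-1$ scores, although a constant number suffices for a strongly convex $C^\infty$ surrogate.

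**Keywords:** Surrogate loss, Calibration, Prediction dimension, Smoothing, Ordinal regression, Reject option.

## 1 Introduction

Discrete losses are usually minimized through a convex surrogate. The learner fits a vector of $d$ scores, and a link function turns the scores into a prediction. The surrogate is calibrated if minimizing its conditional risk leads to Bayes-optimal predictions (Bartlett et al., 2006; Tewari and Bartlett, 2007). The prediction dimension $d$ is the number of functions to be learned, so it matters when the number $n$ of labels is large. Ramaswamy and Agarwal (2016) showed that a quadratic surrogate is calibrated in dimension $n-1$, and also in the affine dimension of the loss matrix. Polyhedral, that is, piecewise linear convex, surrogates can do much better. One score is enough for ordinal regression with the absolute loss, and $\lceil\log_2 n\rceil$ scores are enough for classification with a reject option of cost at most $1/2$ (Ramaswamy et al., 2018). These surrogates have a general theory (Finocchiaro et al., 2024) and satisfy linear regret bounds (Frongillo and Waggoner, 2021).

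Their kinks and flat pieces are inconvenient for optimization, and several regular alternatives have been proposed. Convolution with a kernel is a standard remedy for scalar losses (Fernandes et al., 2021). Cao et al. (2025) built smooth convex surrogates with linear regret for every discrete loss, in the dimension of an affine factorization of the loss matrix. Mohri and Zhong (2026) obtained smoothness and linear rates for classification and structured prediction. Khurana et al. (2025) constructed one-dimensional differentiable surrogates for ordered targets, and Finocchiaro et al. (2026) studied a smoothed notion of elicitation complexity.

The available lower bounds on $d$ (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021; Zhang, 2026) apply to all convex surrogates at once, so they cannot detect a cost of regularity. Khurana et al. (2025) characterized calibration for strongly convex differentiable surrogates by a condition called strong indirect elicitation, and suggested it as a route to new lower bounds. To our knowledge, it has remained open whether smooth, strongly convex or analytic surrogates can always match the dimension of polyhedral ones.

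We show that smooth surrogates always can, and that the other two classes cannot. The negative answers come from two general lower bounds that are read off the loss matrix. They give the gap $1$ versus $n-1$ for ordinal regression, which is the largest possible, and a gap of a constant versus $n-1$ for classification with a reject option. In particular, the kernel used to smooth a hinge-type loss matters. A small compactly supported kernel always preserves calibration, whereas a Gaussian kernel can destroy it at every bandwidth.

Section 2 gives two constructions of smooth calibrated surrogates. Section 3 contains the lower bounds, and Section 4 applies the results to the two problems above. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 Smooth calibrated surrogates

Let $[n]=\{1,\dots,n\}$ be the set of labels, $\Delta$ the probability simplex in $\mathbb R^n$, and $\Delta^\circ$ its relative interior. A target loss $\ell$ assigns a vector $\ell_r\in\mathbb R^n$ to each report $r$ in a finite set $\mathcal R$. Define
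$$T(p)=\arg\min_{r}\langle p,\ell_r\rangle,\qquad R_\ell(r,p)=\langle p,\ell_r\rangle-\min_s\langle p,\ell_s\rangle .$$
We call $T(p)$ an *optimal set*. As usual, redundant reports are removed, so that each report is the only optimal one for some $p$. For $A\subseteq\mathcal R$, put
$$W(A)=\operatorname{span}\{\ell_r-\ell_s: r,s\in A\}.$$

A *surrogate of dimension $d$* is a family $L=(L_y)_{y\in[n]}$ of convex functions $\mathbb R^d\to\mathbb R$ that are bounded below. We say that $L$ is smooth, coercive, and so on, if each $L_y$ is. Write
$$L_p=\sum_y p_yL_y,\qquad R_L(u,p)=L_p(u)-\inf L_p .$$

**Definition 1.** The surrogate $L$ is *calibrated* if there is a link $\psi:\mathbb R^d\to\mathcal R$ such that
$$\inf\{R_L(u,p):\psi(u)\notin T(p)\}>0\quad\text{for every }p\in\Delta .$$
It has a *linear regret bound* if, for some link $\psi$ and some $\tau>0$, we have $\tau R_\ell(\psi(u),p)\le R_L(u,p)$ for all $u$ and $p$.

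A linear regret bound implies calibration. Calibration implies indirect elicitation (Agarwal and Agarwal, 2015), which is the property
$$u\in\arg\min L_p\ \Longrightarrow\ \psi(u)\in T(p).\tag{1}$$
We use two standard facts about finite convex functions on $\mathbb R^d$ (Rockafellar, 1970; Rockafellar and Wets, 1998).

- **F1.** Such a function is coercive if and only if its set of minimizers is nonempty and compact.
- **F2.** If $f_j\to f$ locally uniformly and $f$ is coercive, then $f_j$ has minimizers for large $j$, and their distance to $\arg\min f$ tends to zero.

### 2.1 Smoothing a polyhedral surrogate

Let $Z$ be a centered random vector with a $C^\infty$ density supported in $[-1,1]^d$. For a surrogate $P$ and $\delta>0$, set
$$P^\delta_y(u)=\mathbb E\,P_y(u+\delta Z).\tag{2}$$

**Theorem 1.** *Let $P$ be a calibrated polyhedral surrogate. There are $\delta_0,\tau>0$ and a link $\tilde\psi$ such that*
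$$\tau R_\ell(\tilde\psi(u),p)\le R_{P^\delta}(u,p)\qquad\text{for all }u,\ p\text{ and }0<\delta\le\delta_0 .$$
*Moreover, $\ell$ has a coercive $C^\infty$ surrogate of the same dimension, with a linear regret bound and with bounded derivatives of each positive order.*

The proof is in Appendix A. The bound has no additive smoothing error, and its constant does not depend on $\delta$. The construction keeps flat pieces, and Section 3 shows that they cannot be removed in general.

### 2.2 Strongly convex surrogates from short lists

The second construction starts from a surrogate $M$ that need not be calibrated. It only has to narrow down the optimal reports. Define its *list* at $u$ by
$$A(u)=\bigcup\{T(p):p\in\Delta,\ u\in\arg\min M_p\}.$$

**Theorem 2.** *Let $M$ be a coercive surrogate of dimension $d$ with $\dim W(A(u))\le k$ for every $u$. Then $\ell$ has a calibrated $C^\infty$ surrogate $L$ of dimension $d+k$ such that $\mu I\preceq\nabla^2L_y\preceq\beta I$ everywhere, for some $0<\mu\le\beta$.*

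The proof is in Appendix B. The first $d$ scores locate the list approximately, and the other $k$ scores are expectations that compare its members exactly. Estimating an expectation together with the statistic on which it depends is familiar from the joint elicitation of a quantile and its expected shortfall (Fissler and Ziegel, 2016).

## 3 Lower bounds on the prediction dimension

We consider the following assumptions.

- **A1.** For every $p\in\Delta$, the risk $L_p$ has exactly one minimizer.
- **A2.** For some $p\in\Delta^\circ$, the risk $L_p$ attains its minimum.

Every strongly convex surrogate satisfies A1. Assumption A2 is much weaker, and it also holds for the logistic and exponential losses.

Like the bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021), both of our bounds use the kernel of a $d\times n$ matrix of subgradients. Those bounds examine the kernel at one distribution. We follow it as the distribution moves.

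### 3.1 A lower bound for surrogates with unique minimizers

Khurana et al. (2025) proved that a calibrated, strongly convex, differentiable surrogate must determine the whole set $T(p)$. We need the following local version, which does not require differentiability.

**Lemma 1.** *Let $L$ be calibrated, and let $u$ be the only minimizer of $L_p$. If $u$ also minimizes $L_{p'}$, then $T(p)\subseteq T(p')$.*

*Proof.* Let $r\in T(p)$ and choose $q$ with $T(q)=\{r\}$. The distributions $p_j=(1-1/j)p+q/j$ satisfy $T(p_j)=\{r\}$. By F1 and F2, for large $j$ they have minimizers $u_j$, and $u_j\to u$. By (1), $\psi(u_j)=r$. Since $R_L(u_j,p')\to0$, calibration gives $r\in T(p')$. ∎

**Definition 2.** The *height* $h(\ell)$ is the largest $m$ for which there are optimal sets $T_0\supsetneq T_1\supsetneq\dots\supsetneq T_m$.

**Theorem 3.** *Every calibrated surrogate satisfying A1 has dimension $d\ge h(\ell)$.*

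*More precisely, let $T_0\supsetneq\dots\supsetneq T_m$ be optimal sets, and let $\Phi_i=\{p\in\Delta:T_i\subseteq T(p)\}$. If $L$ is calibrated and $L_p$ has exactly one minimizer for every $p$ in the relative interior of each $\Phi_i$, then $d\ge m$.*

The proof is in Appendix C. Each step down the chain forces one more independent direction among the subgradients, and a small enough step preserves the directions already found.

Once A1 holds, the further cost of smoothness and strong convexity is controlled by $\kappa(\ell)=\max_{p\in\Delta}\dim W(T(p))$.

**Proposition 1.** *If $\ell$ has a calibrated surrogate of dimension $d$ satisfying A1, then it has a calibrated, strongly convex $C^\infty$ surrogate of dimension $d+\kappa(\ell)$ with a Lipschitz gradient.*

*Proof.* The given surrogate is coercive by F1. By Lemma 1, distributions with the same minimizer have the same optimal set. So each nonempty list is an optimal set, and Theorem 2 applies. ∎

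### 3.2 A lower bound for analytic surrogates

Call $v=\ell_r-\ell_s$, with $r\ne s$, a *wall normal* if $T(p)=\{r,s\}$ for some $p\in\Delta^\circ$. Put
$$H_v=\{p\in\Delta^\circ:\langle p,v\rangle=0\}.$$
The decision boundary between $r$ and $s$ may occupy only a small part of $H_v$. Elsewhere on $H_v$, neither report is optimal.

**Definition 3.** The *wall rank* of $\ell$ is
$$w(\ell)=\max_{p\in\Delta^\circ}\ \dim\operatorname{span}\{v: v\text{ is a wall normal and }p\in H_v\}.$$

**Theorem 4.** *Every calibrated real-analytic surrogate satisfying A2 has dimension $d\ge w(\ell)$.*

The proof is in Appendix D. It shows that the constraint imposed by a decision boundary continues analytically to all of $H_v$. No assumption on the Hessian is needed.

**Remark 1.** Assumption A2 cannot be dropped. Let $L$ be any calibrated surrogate and set $\tilde L_y(u,s)=\mathbb E\,L_y(u+e^sZ)$. The map $(u,\delta)\mapsto\mathbb E\,L_y(u+\delta Z)$ is convex, and it is nondecreasing in $\delta\ge0$, so $\tilde L$ is convex. We also have $\tilde L_p(u,s)\ge L_p(u)$ and $\inf\tilde L_p=\inf L_p$. Hence $\tilde L$ is a calibrated $C^\infty$ surrogate of dimension $d+1$. If $L$ has at most quadratic growth, we may take $Z$ Gaussian, and then $\tilde L$ is analytic. This regularity is only nominal, since the smoothing disappears as $s\to-\infty$.

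## 4 Application to two prediction problems

### 4.1 Ordinal regression

Let $\mathcal R=[n]$ and $\ell_r(y)=|r-y|$, so that $T(p)$ is the set of medians of $p$. The polyhedral surrogate $P_y(u)=|u-y|$ is calibrated in dimension one.

**Theorem 5.** *For the absolute loss with $n\ge2$ labels, the following statements hold.*

1. *There is a one-dimensional coercive $C^\infty$ surrogate with a Lipschitz gradient and a linear regret bound.*
2. *The least dimension of a calibrated surrogate satisfying A1 is exactly $n-1$. The same holds for strongly convex surrogates.*
3. *If a calibrated surrogate satisfies A2 and is strictly convex or analytic, then $d(2d+1)\ge n-1$.*

Part 1 follows from Theorem 1. For part 2, the set $\{i,\dots,n\}$ is the optimal set of $(e_i+e_n)/2$, where $e_i$ is the point mass at $i$. Thus $h(\ell)=n-1$, and Theorem 3 gives the lower bound. The quadratic surrogate attains it. Part 3 covers logistic-type losses, whose minimizers escape to infinity for some boundary distributions. It is proved in Appendix E.

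For $n\ge3$, part 2 shows that the Gaussian smoothing of $|u-y|$ is not calibrated, whatever the bandwidth and the link.

### 4.2 Classification with a reject option

Let $\mathcal R=[n]\cup\{\bot\}$, with $\ell_r(y)=\mathbf 1\{r\ne y\}$ for $r\in[n]$ and $\ell_\bot(y)=\alpha$. For $0<\alpha\le1/2$, Theorem 1 turns the surrogate of Ramaswamy et al. (2018) into a smooth surrogate with linear regret in dimension $\lceil\log_2n\rceil$. Any affine factorization of this loss has dimension at least $n-1$. Larger values of $\alpha$ separate $C^\infty$ surrogates from analytic ones.

**Theorem 6.** *Let $1/2<\alpha<1-1/n$.*

1. *The least dimension of a calibrated analytic surrogate satisfying A2 is exactly $n-1$.*
2. *There is a calibrated, strongly convex $C^\infty$ surrogate with a Lipschitz gradient in dimension $2\lfloor1/(1-\alpha)\rfloor$.*

*Proof.* Fix labels $y\ne y'$. Give them equal masses slightly below $1/2$, and spread the remaining mass over the other labels. Since $\alpha>1/2$, the optimal set is $\{y,y'\}$. So every $e_y-e_{y'}$ is a wall normal. All the corresponding hyperplanes contain the uniform distribution, and hence $w(\ell)=n-1$. Theorem 4 gives the lower bound, and the quadratic surrogate attains it.

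For part 2, let $m=\lfloor1/(1-\alpha)\rfloor$ and $\theta_j=j/(m+1)$. Consider the coercive surrogate
$$M_y(u)=\sum_{j=1}^m\max\{\theta_j(y-u_j),\,(1-\theta_j)(u_j-y)\}.$$
At a minimizer of $M_p$, each $u_j$ is a $\theta_j$-quantile of $p$. If the label $y$ is optimal, then $p_y\ge1-\alpha>1/(m+1)$. The open interval $\big(\sum_{z<y}p_z,\sum_{z\le y}p_z\big)$ then contains some $\theta_j$, which forces $u_j=y$. Therefore $A(u)\subseteq\{\bot,u_1,\dots,u_m\}$, and Theorem 2 applies with $d=k=m$. ∎

Table 1 collects these results.

| Class of calibrated surrogates | Absolute loss | Reject option |
|---|---|---|
| $C^\infty$, coercive, Lipschitz gradient | $1$ | at most $4$ |
| $C^\infty$, strongly convex, Lipschitz gradient | $n-1$ | at most $4$ |
| Analytic, satisfying A2 | $\Omega(\sqrt n)$ | $n-1$ |
| Analytic, strongly convex | $n-1$ | $n-1$ |

*Table 1: Least prediction dimension for $n\ge3$ labels. The reject cost satisfies $1/2<\alpha<2/3$.*

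## 5 Discussion

The low dimension of hinge-type surrogates does not depend on their kinks, which can always be smoothed without losing calibration or linear regret. It can depend on their flat pieces, and on their freedom to follow unrelated formulas in different regions. Strict convexity removes the first feature and analyticity removes the second. In each case there is a standard problem for which the dimension rises from a constant to $n-1$, the cost of estimating the whole conditional distribution.

Three questions are not settled here. First, Theorem 1 starts from a polyhedral surrogate. We do not know whether an arbitrary calibrated convex surrogate can be given a Lipschitz gradient in the same dimension. Second, we do not know whether the order $\sqrt n$ in Theorem 5 is attained. Third, the constant $\tau$ in Theorem 1 and the ratio $\beta/\mu$ in Theorem 2 depend on the target and on the initial surrogate. We have not studied how they trade off against the dimension.

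## 6 Appendix

### 6.1 Appendix A

*Proof (Theorem 1).* Write $P_y(u)=\max_i(c_{y,i}+\langle g_{y,i},u\rangle)$. Let $F_{y,i}$ be the polyhedron on which the piece $i$ attains this maximum, and discard the pieces for which it is empty. The only property of $P$ that we use is (1). In this proof, balls and distances refer to the sup norm.

*The link.* We use the thickening argument of Finocchiaro et al. (2024). Suppose that a subfamily of the $F_{y,i}$ has empty intersection. The largest distance from $u$ to its members is a positive polyhedral function of $u$, so it attains a positive minimum. There are finitely many subfamilies. Hence there is $\rho>0$ such that, for every $u$, the polyhedra indexed by
$$J(u)=\{(y,i):F_{y,i}\text{ meets the closed ball }B(u,\rho)\}$$
have a common point. For each set $J$ that occurs, fix such a point $z_J$ and let $r_J=\psi(z_J)$. Define $\tilde\psi(u)=r_{J(u)}$.

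*A common direction.* For each such $J$ and each $s\in\mathcal R$, we claim that the system
$$\langle g_{y,i},a\rangle\le\ell_s(y)-\ell_{r_J}(y),\qquad(y,i)\in J,\tag{3}$$
has a solution $a$. Otherwise, Farkas' lemma gives weights $\lambda_{y,i}\ge0$ on $J$, summing to one, with
$$\sum\lambda_{y,i}g_{y,i}=0,\qquad\sum\lambda_{y,i}\big(\ell_s(y)-\ell_{r_J}(y)\big)<0 .$$
Put $p_y=\sum_i\lambda_{y,i}$. All the pieces in $J$ are active at $z_J$, so the first relation says that $z_J$ minimizes $P_p$. The second says that $r_J\notin T(p)$. This contradicts (1).

Fix a solution $a_{J,s}$ for each pair $(J,s)$. Choose $\tau>0$ with $\tau\|a_{J,s}\|_\infty\le\rho/2$ for all pairs, and let $\delta_0=\rho/2$.

*The regret bound.* Fix $u$ and $p$, and take $s\in T(p)$, $J=J(u)$ and $a=a_{J,s}$. If $x\in B(u,\rho/2)$, then $x+\tau a\in B(u,\rho)$. Any piece $i$ of $P_y$ that is active at $x+\tau a$ therefore satisfies $(y,i)\in J$. By (3),
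$$P_y(x+\tau a)=c_{y,i}+\langle g_{y,i},x\rangle+\tau\langle g_{y,i},a\rangle\le P_y(x)+\tau\big(\ell_s(y)-\ell_{r_J}(y)\big).$$
Averaging over $x=u+\delta Z$ and over $y\sim p$ gives
$$\inf P^\delta_p\le P_p^\delta(u+\tau a)\le P^\delta_p(u)-\tau R_\ell(\tilde\psi(u),p).$$

*Regularity.* Each $P_y$ is convex and Lipschitz. So $P_y^\delta$ is convex and $C^\infty$, with bounded derivatives of each positive order.

To obtain coercivity, we modify $P$ before smoothing. Each $P_p$ attains its minimum, and whether a point is a minimizer depends only on the set of pieces active there. There are finitely many such sets, so some ball $B(0,K)$ contains a minimizer of every $P_p$. Add $(\|u\|_\infty-K)_+$ to each $P_y$. The resulting polyhedral surrogate is coercive. It has no new minimizers, so it still satisfies (1), and the argument above applies to it. ∎

### 6.2 Appendix B

*Proof (Theorem 2).* Let $X_r=\{u:r\in A(u)\}$. This set is nonempty and bounded because $M$ is coercive. It is closed because $\{p:r\in T(p)\}$ is compact.

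We may assume that $M$ is Lipschitz. Indeed, for large $\Lambda$, the convex function $\inf_z\{M_y(z)+\Lambda\|u-z\|\}$ agrees with $M_y$ on a ball that contains all the $X_r$ in its interior. By convexity, this replacement changes no set of minimizers.

*Step 1: a comparison matrix.* Put $A_\eta(u)=\{r:\operatorname{dist}(u,X_r)\le\eta\}$. By compactness, we can fix $\eta>0$ such that, for every $u$, the sets $X_r$ with $r\in A_{2\eta}(u)$ have a common point. Each $A_{2\eta}(u)$ is then contained in a list, so $\dim W(A_{2\eta}(u))\le k$. There are finitely many such subspaces, and a generic linear map $\pi:\mathbb R^n\to\mathbb R^k$ is injective on all of them.

Cover the compact set $K=\{u:A_\eta(u)\ne\emptyset\}$ by finitely many open balls of radius $\eta$, with centers $z_j$. Take smooth functions $\varphi_j$, compactly supported in these balls, that sum to one on $K$. Choose $n\times k$ matrices $B_j$ with $B_j\pi v=v$ for $v\in W(A_{2\eta}(z_j))$, and set $B(u)=\sum_j\varphi_j(u)B_j$. If $\varphi_j(u)\ne0$, then $A_\eta(u)\subseteq A_{2\eta}(z_j)$. Therefore
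$$B(u)\pi(\ell_r-\ell_s)=\ell_r-\ell_s\qquad\text{for }r,s\in A_\eta(u).\tag{4}$$

*Step 2: the surrogate.* Let $b_y(u)$ be row $y$ of $B(u)$. Let $\chi$ be a smooth compactly supported function on $\mathbb R^k$ that equals one on the unit ball. With the notation (2), define
$$L_y(u,t)=M_y^\varepsilon(u)+\frac\varepsilon2\big(\|u\|^2+\|t\|^2\big)-\varepsilon^2\chi(t)\langle b_y(u),t\rangle .$$
The functions $\chi(t)\langle b_y(u),t\rangle$ are smooth and compactly supported. Let $C\ge1$ bound their gradients and Hessians. For $\varepsilon<1/(2C)$, the Hessian of $L_y$ is bounded and is at least $(\varepsilon/2)I$.

Let $(u_p,t_p)$ be the minimizer of $L_p$. Stationarity in $t$ gives $\|t_p\|\le\varepsilon C<1$. Thus $\chi=1$ near $t_p$, and
$$t_p=\varepsilon B(u_p)^\top p.\tag{5}$$

We claim that, for small enough $\varepsilon$,
$$\operatorname{dist}(u_p,X_r)<\eta\qquad\text{for all }p\in\Delta\text{ and }r\in T(p).\tag{6}$$
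Otherwise, (6) fails along sequences $\varepsilon_j\to0$ and $p_j\to p$, with a fixed $r\in T(p_j)$. Then $r\in T(p)$, so $\arg\min M_p\subseteq X_r$. The convex functions $L_{p_j}(\cdot,t_{p_j})$, built with $\varepsilon_j$, converge locally uniformly to $M_p$. By F2, their minimizers approach $X_r$, a contradiction. Fix such an $\varepsilon$.

*Step 3: the link.* Let $\psi(u,t)$ minimize $\langle t,\pi\ell_r\rangle$ over $r\in A_\eta(u)$, with an arbitrary value if this set is empty. By (4) and (5),
$$\langle t_p,\pi(\ell_r-\ell_s)\rangle=\varepsilon\langle p,\ell_r-\ell_s\rangle\qquad\text{for }r,s\in A_\eta(u_p).$$
So at $t_p$ every optimal report has a strictly smaller score than every nonoptimal report in $A_\eta(u_p)$. This remains true for $t$ near $t_p$.

By (6) and continuity of the distances, $T(p)\subseteq A_\eta(u)\subseteq A_\eta(u_p)$ for $u$ near $u_p$. Hence $\psi\in T(p)$ on a neighborhood of $(u_p,t_p)$. Outside this neighborhood, strong convexity bounds the surrogate regret away from zero. ∎

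### 6.3 Appendix C

*Proof (Theorem 3).* Let $C_i$ be the cone generated by the polytope $\Phi_i$, let $V_i=\operatorname{span}C_i$, and let $\Phi_i^\circ$ be the relative interior of $\Phi_i$. Since the $T_i$ are distinct optimal sets, $C_i\subsetneq C_{i+1}$. We also have
$$x\in C_i,\quad q\in C_{i+1},\quad x+q\in C_i\quad\Longrightarrow\quad q\in C_i.\tag{7}$$
To see this, take $r\in T_i$ and $s\in T_{i+1}$. The vector $\ell_r-\ell_s$ is orthogonal to $x$ and to $x+q$, hence to $q$. Since $s$ is optimal for $q$, so is $r$.

If $L_p$ has a unique minimizer $u(p)$, let $\mathcal G(p)$ be the set of $d\times n$ matrices $G$ such that $Gp=0$ and column $y$ lies in $\partial L_y(u(p))$ for every $y$. This set is nonempty by the sum rule for subdifferentials.

We prove by induction that, for each $i$, there is $p_i\in\Phi_i^\circ$ with
$$\dim G(V_i)\ge i\qquad\text{for every }G\in\mathcal G(p_i).\tag{8}$$
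For $i=m$, this gives $d\ge m$. For $i=0$, any point of $\Phi_0^\circ$ works. Suppose that (8) holds for some $i<m$.

*Step 1: the rank increases on $V_{i+1}$.* Let $G\in\mathcal G(p_i)$. If $p'\in\Delta$ and $Gp'=0$, then $u(p_i)$ minimizes $L_{p'}$. Lemma 1 therefore gives
$$\mathbb R^n_+\cap\ker G\subseteq C_i.\tag{9}$$
Take $q\in C_{i+1}\setminus C_i$, and suppose that $Gq=Gx$ for some $x\in V_i$. The point $p_i$ is in the relative interior of $C_i$, so $p_i-\varepsilon x\in C_i$ for small $\varepsilon>0$. The vector $(p_i-\varepsilon x)+\varepsilon q$ is nonnegative and lies in $\ker G$. By (9) it lies in $C_i$, and (7) gives $q\in C_i$, a contradiction.

Hence $Gq\notin G(V_i)$, and
$$\dim G(V_{i+1})\ge i+1\qquad\text{for every }G\in\mathcal G(p_i).\tag{10}$$

*Step 2: the increase survives a small move.* Fix $q^\circ\in\Phi_{i+1}^\circ$. The points $p^{(j)}=(1-1/j)p_i+q^\circ/j$ lie in $\Phi_{i+1}^\circ$. Suppose that none of them can serve as $p_{i+1}$. Then there are $G_j\in\mathcal G(p^{(j)})$ with $\dim G_j(V_{i+1})\le i$.

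By F2, $u(p^{(j)})\to u(p_i)$. Subdifferentials of finite convex functions are locally bounded and have closed graphs, so a subsequence of $(G_j)$ converges to some $G\in\mathcal G(p_i)$. Rank cannot increase in a limit, so $\dim G(V_{i+1})\le i$. This contradicts (10) and completes the induction. ∎

### 6.4 Appendix D

The proof of Theorem 4 uses two lemmas.

**Lemma 2.** *Let $L$ be analytic and calibrated, and suppose that it satisfies A2. Then its restriction to some linear subspace is calibrated and has $L_p$ coercive for every $p\in\Delta^\circ$. Also, a coercive analytic convex function has exactly one minimizer.*

*Proof.* An analytic function that is constant on a segment is constant on the whole line. So the minimizers of an analytic convex function form an affine subspace. With F1, this proves the last statement.

Let $p^\circ$ be given by A2, and write $\arg\min L_{p^\circ}=u^\circ+E$. All the $L_y$ are bounded below, so each is bounded above on $u^\circ+E$, and hence constant there. A finite convex function that is constant on a line is constant on every parallel line. Thus $L$ is invariant under translations by $E$, and its restriction to $E^\perp$ is calibrated.

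On $E^\perp$, the risk $L_{p^\circ}$ has a unique minimizer, so it is coercive. Since the losses are bounded below, every other combination with positive weights is coercive too. ∎

We assume from now on that this restriction has been made. The minimizer $u(p)$ is then unique for $p\in\Delta^\circ$, and it is continuous in $p$ by F2. Let $G(u)$ be the $d\times n$ matrix with columns $\nabla L_y(u)$. For $p\in\Delta^\circ$,
$$u=u(p)\iff G(u)p=0.\tag{11}$$
The map $u(\cdot)$ need not be analytic, because the Hessian may be singular. It still obeys an identity principle.

**Lemma 3.** *Let $f:\mathbb R^d\to\mathbb R$ be analytic, and let $H$ be the intersection of $\Delta^\circ$ with an affine subspace. If $f(u(p))=0$ on a nonempty relatively open subset of $H$, then $f(u(p))=0$ on all of $H$.*

*Proof.* We use Puiseux's theorem for semianalytic curves in the following form (see Bierstone and Milman, 1988). If $x:[0,s_1]\to\mathbb R^d$ is continuous and has a semianalytic graph, then there are an integer $m\ge1$ and a map $\varphi$, analytic near $0$, such that $x(\sigma^m)=\varphi(\sigma)$ for small $\sigma\ge0$.

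It suffices to treat an open segment $p(s)$, $s\in I$, parametrized affinely. Put $x(s)=u(p(s))$. By (11), the graph of $x$ is an analytic subset of $I\times\mathbb R^d$.

Take a maximal open interval on which $f\circ x$ vanishes, and suppose that it has an endpoint in $I$. After an affine change of parameter, this endpoint is $0$ and the interval lies to its right. Take $m$ and $\varphi$ as above, with $m$ minimal.

The analytic identities
$$G(\varphi(\sigma))\,p(\sigma^m)=0,\qquad f(\varphi(\sigma))=0$$
hold for small $\sigma>0$, and hence for all small $\sigma$. By (11), $\varphi(\sigma)=x(\sigma^m)$ for both signs of $\sigma$.

If $m$ were even, then $\varphi$ would be an even function, hence an analytic function of $\sigma^2$. This contradicts the minimality of $m$. So $m$ is odd, and $f\circ x$ vanishes on both sides of $0$. This contradicts the maximality of the interval. ∎

*Proof (Theorem 4).* Write $G_p=G(u(p))$, and let $\rho\le d$ be the largest rank of $G_p$ on $\Delta^\circ$. Applying Lemma 3 to a nonzero minor shows that the rank equals $\rho$ on a dense open set. Remove the finitely many hyperplanes $H_v$ from this set, and call the remaining dense set $\Omega$.

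*Step 1: the constraint extends to the whole hyperplane.* Let $v=\ell_r-\ell_s$ be a wall normal. The condition $T(p)=\{r,s\}$ holds on a nonempty relatively open subset of $H_v$. Take $p$ in this subset, and suppose by symmetry that $\psi(u(p))=r$.

For $x\in\ker G_p$ and small $\varepsilon>0$, the vectors $p\pm\varepsilon x$ are positive, and their normalizations have the minimizer $u(p)$. By (1), $\langle p\pm\varepsilon x,v\rangle\le0$. Since $\langle p,v\rangle=0$, we get $\langle x,v\rangle=0$. Thus $v$ lies in the row space of $G_p$, and
$$\operatorname{rank}\begin{pmatrix}G_p\\ v^\top\end{pmatrix}\le\rho.\tag{12}$$
Applying Lemma 3 to the minors of order $\rho+1$ shows that (12) holds for every $p\in H_v$.

*Step 2: for $p\in\Omega$, the kernel of $G_p$ meets no $H_v$.* Suppose that $p'\in H_v\cap\ker G_p$. By (11), $G_{p'}=G_p$, and this matrix has rank $\rho$. By (12) at $p'$, its row space contains $v$. Since $G_pp=0$, we get $\langle p,v\rangle=0$, which contradicts $p\in\Omega$.

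*Step 3: passing to the limit.* Fix $p_0\in\Delta^\circ$ and take $p_j\in\Omega$ with $p_j\to p_0$. Along a subsequence, the spaces $\ker G_{p_j}$ converge to a subspace $E$ of dimension $n-\rho$.

Let $x\in E$, and choose $x_j\in\ker G_{p_j}$ with $x_j\to x$. There is $t_0>0$ such that $p_j+tx_j$ is positive for all $|t|\le t_0$ and all large $j$. By Step 2, for each wall normal $v$, the affine function $t\mapsto\langle p_j+tx_j,v\rangle$ has no zero on $[-t_0,t_0]$. Hence
$$t_0\,|\langle x_j,v\rangle|<|\langle p_j,v\rangle| .$$
If $p_0\in H_v$, the right-hand side tends to zero, so $\langle x,v\rangle=0$. All wall normals with $p_0\in H_v$ therefore lie in $E^\perp$, which has dimension $\rho\le d$. ∎

### 6.5 Appendix E

*Proof (Theorem 5, part 3).* We may assume that $L_{p^\circ}$ is coercive for some $p^\circ\in\Delta^\circ$. In the strictly convex case this follows from F1. In the analytic case it follows from Lemma 2, which can only decrease $d$. In both cases, every coercive risk $L_p$ has exactly one minimizer.

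We first find a few labels that already give coercivity. For each $z\ne0$, there are $y$ and $t>0$ with $L_y(tz)>L_y(0)$. Any $g\in\partial L_y(tz)$ then satisfies $\langle g,z\rangle>0$. So the origin is interior to the convex hull of all the subgradients of all the $L_y$.

Steinitz's theorem (Steinitz, 1916) states that an interior point of the convex hull of a subset of $\mathbb R^d$ is interior to the convex hull of at most $2d$ of its points. Choose such subgradients, and let $S$ be the set of their labels, so that $|S|\le2d$. The corresponding affine minorants show that $\max_{y\in S}L_y$ is coercive. The losses are bounded below, so $L_p$ is coercive whenever $p$ is positive on $S$.

The set $S\cup\{1,n\}$ has at most $2d+2$ elements. It therefore has consecutive elements $a<b$ with
$$b-a\ge\frac{n-1}{2d+1}.$$
Consider the optimal sets $T_i=\{a+i,\dots,b\}$, for $0\le i\le b-a$, and the polytopes $\Phi_i$ of Theorem 3.

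Spread mass $1/2$ uniformly on $\{1,\dots,a\}$ and mass $1/2$ uniformly on $\{b,\dots,n\}$. This distribution belongs to every $\Phi_i$ and is positive on $S$. Hence every $p$ in the relative interior of $\Phi_i$ is positive on $S$, and $L_p$ has exactly one minimizer. Theorem 3 gives $d\ge b-a$, and so $d(2d+1)\ge n-1$. ∎
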